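# On the Incompatibility of Privacy and Individual Fairness: One Efficient Audit for Every Private Learner

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether a differentially private classifier can treat similar individuals similarly, at least as far as an efficient auditor can tell. In high dimension it cannot. We give a single polynomial-time auditor that only queries the classifier and knows nothing about the learner or the data. Take any population of slightly noisy $d$-dimensional feature vectors, in an orientation unknown to the learner, and any $(\epsilon,\delta)$-private learner with $n$ examples and small $\delta$. The auditor moves each individual an expected distance $O((1+n\epsilon)/\sqrt d)$, and can place her score on either side of one common threshold. This distance is optimal up to a factor $O(\sqrt{\log(1/\delta)})$. Hence, when $n\epsilon\ll\sqrt d$, every private learner with non-trivial accuracy is caught treating nearly identical inputs very differently. For pure privacy the result needs no noise and holds even with full distributional access. We conclude with a version for binary attributes that also covers computational privacy.

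## 1 Introduction

A model trained on personal data has obligations to two sets of people. Those in the training set expect privacy, and those judged by the model expect fairness. Cummings et al. [2019] asked whether an accurate classifier can meet both obligations. For equality of error rates between two groups, they identified a conflict between differential privacy and *exact* fairness, which disappears once a small violation is tolerated.

Their starting point was another notion, the individual fairness of Dwork et al. [2012], which asks that similar people receive similar predictions. It looks like the natural partner of differential privacy, since both are Lipschitz conditions and the same tools enforce them. However, the two conditions constrain different things. Privacy limits the dependence on a training record, while fairness limits the dependence on the person being judged.

To establish a real conflict between them, it is not enough to show that a violating pair exists on some specially designed distribution. Such pairs might be absent on other populations, might involve few people, or might be infeasible to find. A model that no efficient auditor can fault would be acceptable for most purposes. Can a private learner produce such a model, perhaps by using cryptography to conceal its violations? This paper answers that question.

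### 1.1 Our Contributions

We give three results. The main one (Theorem 1) is a polynomial-time auditor that constructs, for any individual, two nearby inputs whose scores lie on opposite sides of a common threshold. It works against every private learner and every form of classifier, on every smooth population in an unknown orientation. If decisions are binary and $n\epsilon\ll\sqrt d$, then for one of the two decisions, almost everyone who receives it is shown a nearly identical input that receives the other.

Second, the distance achieved by the auditor is nearly optimal, and the conflict occurs on tasks where privacy alone and fairness alone each need a sample size independent of $d$ (Theorem 2). Third, for binary attributes, a simpler auditor succeeds even if the learner is only computationally private (Theorem 3).

### 1.2 Related Work

Most work following Cummings et al. [2019] concerns group fairness. It includes algorithms [Jagielski et al., 2019], bounds on the effect of privacy [Mangold et al., 2023], and lower bounds for long-tailed data [Sanyal et al., 2022]. Rothblum and Yona [2018] and Kim et al. [2018] relax individual fairness to random pairs and to efficiently describable comparisons.

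The closest work concerns adversarial robustness. Tursynbek et al. [2020] observed that private training can reduce robustness. Ghazi et al. [2021] proved that private and robust learning of halfspaces needs $\Omega(d/\epsilon)$ examples under pure privacy, and $\Omega(\sqrt d/\epsilon)$ for proper learners under approximate privacy. These are existence statements about particular hard distributions. Our contribution is to *find* the violations, for arbitrary classifiers and tasks. The distinction matters, because cryptography can hide adversarial examples that provably exist [Garg et al., 2020].

Our auditors fix one coordinate at a time using estimated conditional expectations. This scheme comes from computational concentration of measure [Mahloujifar and Mahmoody, 2019, Etesami et al., 2020]; see Beigi et al. [2025] for Gaussian space and algorithmic transport. Those concentration results move a typical point of a product measure. Our individuals need not be typical: given the classifier, they may lie in an unknown region of measure $e^{-\Theta(n^2\epsilon^2)}$. Driving the failure probability of Etesami et al. below this level makes their running time bound exponential in $n^2\epsilon^2$. We avoid this by combining a suitable potential with an inequality of Maurey [1991].

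The privacy analysis uses fingerprinting [Bun et al., 2014, Dwork et al., 2015], in the score form of Cai et al. [2023] and the beta-prior form of Steinke and Ullman [2017]. Passing from Fisher information to mutual information by a log-Sobolev inequality is also a known method [Aras et al., 2019].

## 2 Preliminaries

A record is a triple $(x,a,y)$ consisting of features $x$ on the unit sphere $\mathbb S\subset\mathbb R^d$, a group $a\in\{0,1\}$, and a label $y\in\{0,1\}$. We assume $d\ge4$. A *population* $D$ is a distribution over records in which each pair $(a,y)$ has positive probability.

A classifier is any measurable $h:\mathbb S\to[0,1]$, where the score $h(x)$ is the probability of predicting 1. A query returns one score. Algorithms use real arithmetic and can sample one-dimensional Gaussians, possibly conditioned on an interval. We write $I(\cdot\,;\cdot)$ for mutual information in nats. Standard tools are collected in Appendix A.

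### 2.1 Differential Privacy

We use both database models of Cummings et al. [2019]. With *sample access*, the database consists of $n$ i.i.d. records, and neighbors differ in one record. With *distributional access*, the database is a distribution over records, and neighbors are at total variation distance at most $\zeta$.

**Definition 1** (Differential privacy [Dwork et al., 2006]). A learner $\mathcal A$ is $(\epsilon,\delta)$-private if, for all neighbors $Z,Z'$ and events $E$,
$$\Pr[\mathcal A(Z)\in E]\le e^\epsilon\Pr[\mathcal A(Z')\in E]+\delta .$$
It is $\epsilon$-private if this holds with $\delta=0$.

### 2.2 Individual Fairness

**Definition 2** (Individual fairness, after Dwork et al. [2012]). A pair $(x,x')$ is an *$(L,\kappa)$-violation* of $h$ if
$$|h(x)-h(x')|>L\|x-x'\|+\kappa .$$
A classifier with no such pair is *$(L,\kappa)$-fair*.

Large $L$ and positive $\kappa$ weaken the requirement, and so strengthen our results. An $(L,\kappa)$-violation also violates every task-specific metric bounded by $L\|x-x'\|+\kappa$, so the auditor need not know the metric.

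Let $\gamma_{ya}(h)$ be the mean score of individuals with label $y$ in group $a$. We measure accuracy by the *advantage*
$$\mathrm{Adv}_a(h)=|\gamma_{1a}(h)-\gamma_{0a}(h)|,$$
which is 0 for a constant classifier and 1 for a perfect one.

### 2.3 Populations and Orientations

**Definition 3** (Smooth population). A population is *$\sigma$-smooth* if it is generated as follows. A triple $(z,a,y)$ with $\|z\|\le1$ is drawn from an arbitrary distribution. Then $x$ is the normalization of $z+\sigma\xi/\sqrt d$, for an independent $\xi\sim N(0,I_d)$. We call $z$ the individual's *profile*.

Thus features are measured with noise of length about $\sigma$. Nothing is assumed about how labels depend on profiles.

For an orthogonal matrix $U$, let $UD$ be the population obtained by replacing $x$ with $Ux$. A uniformly random $U$ models a learner that may know the shape of the population but must learn its orientation.

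A learner is *equivariant* if $\mathcal A(UZ)$ has the law of $h\circ U^{-1}$ for $h\sim\mathcal A(Z)$. An example is gradient descent with norm clipping and Gaussian noise, on a network whose first layer is fully connected and has i.i.d. centered Gaussian initialization (cf. Ng [2004]).

## 3 Private Classifiers Fail an Efficient Audit

Our auditor, Algorithm 1 in Section 4, first draws a threshold $t$ using $h$ alone. Given an individual $x$, it then returns two *twins* $x^-,x^+\in\mathbb S$ that always satisfy
$$h(x^-)\le t\le h(x^+).\tag{1}$$
It has no parameters and runs in time polynomial in $d$. Our main result is that privacy forces both twins to be close to $x$.

**Theorem 1.** Fix any population $D$ and any $v\in\mathbb S$. Let $U$ be a uniformly random orthogonal matrix, let $h$ be the output of a learner $\mathcal A$ trained on $UD$, and let $x=Uv$. Then each twin satisfies $\mathbb E\|x^\pm-x\|\le r(v)$, where $r(v)$ is as follows.

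(a) If $\mathcal A$ is $\epsilon$-private with $n$ samples, or with distributional access and $n=\lceil1/\zeta\rceil$, then
$$r(v)=9\sqrt{\frac{n\epsilon+13}{d}} .$$

(b) If $\mathcal A$ is $(\epsilon,\delta)$-private with $n$ samples and $D$ is $\sigma$-smooth, then
$$r(v)=9\sqrt{\frac{K(v)^2/\sigma^2+13}{d}+\frac{7\sqrt{n^3\delta}}{\sigma^2}},$$
where, with $z$ a random profile of $D$,
$$K(v)=\min\Big\{n\sinh\epsilon,\ \ n\sinh\epsilon\cdot\mathbb E|\langle v,z\rangle|+\sqrt n\Big\}.$$

For constant $\sigma$, $\epsilon\le1$ and $\delta\le n^{-3}d^{-2}$, part (b) gives $r=O((1+n\epsilon)/\sqrt d)$. When $n\epsilon\ll\sqrt d$, an individual is therefore much closer to her twins than to a second measurement of her own features.

*Proof.* The proof has an algorithmic part and a privacy part. The first, proved in Section 4, makes no reference to learning.

**Lemma 1.** Let $(h,x)$ have any joint distribution in which $x$ is uniform on $\mathbb S$. Then Algorithm 1 satisfies $\mathbb E\|x^\pm-x\|\le9\sqrt{(I(x;h)+13)/d}$.

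Since $Uv$ is uniform, it remains to bound $I(x;h)$.

For (a) we use the group privacy argument of McGregor et al. [2010]. Every database is within $n$ neighboring steps of a fixed database $Z_0$. For distributions, take evenly spaced mixtures of the two. Hence the law of $h$ given $U$ has density at most $e^{n\epsilon}$ with respect to $\mathcal A(Z_0)$, and $I(x;h)\le I(U;h)\le n\epsilon$.

Part (b) follows from the next lemma, which is proved in Appendix B.

**Lemma 2.** In case (b), $I(x;h)\le\big(K(v)^2+7d\sqrt{n^3\delta}\big)/\sigma^2$. □

We say that the auditor *flags* $x$ if $(x,x^-)$ or $(x,x^+)$ is an $(L,\kappa)$-violation. Anyone can verify a flag with two queries.

**Corollary 1.** In the setting of Theorem 1, fix a group $a$. Draw a uniform label $y$, and a fresh individual $v$ from $D$ conditioned on $(a,y)$. Let $r_a=\mathbb E\,r(v)$. Then, with advantage measured on $UD$,
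$$\Pr[Uv\text{ is flagged}]\ \ge\ \tfrac12\,\mathbb E\,\mathrm{Adv}_a(h)-\kappa-2Lr_a .$$
If $h$ is $\{0,1\}$-valued and $\kappa<1$, then also
$$\Pr[h(Uv)\ne t\text{ and }Uv\text{ is not flagged}]\le\frac{2Lr_a}{1-\kappa}.$$

*Proof.* Put $x=Uv$ and $R=\|x^--x\|+\|x^+-x\|$, so that $\mathbb ER\le2r_a$. By (1), an individual who is not flagged has $|h(x)-t|\le LR+\kappa$. Therefore
$$\mathbb E|h(x)-t|\le2Lr_a+\kappa+\Pr[x\text{ is flagged}].$$
The inequality $\mathrm{Adv}_a(h)\le|\gamma_{1a}-t|+|\gamma_{0a}-t|$ gives $\mathbb E\,\mathrm{Adv}_a(h)\le2\,\mathbb E|h(x)-t|$, which proves the first claim.

The threshold is a value of $h$. So in the binary case, an individual with $h(x)\neq t$ who is not flagged has $LR\ge1-\kappa$. Markov's inequality gives the second claim. □

For equivariant learners, the random orientation can be removed.

**Corollary 2.** If $\mathcal A$ is equivariant, then Theorem 1 and Corollary 1 hold for the unrotated population $D$ and individual $v$, provided the auditor works in a uniformly random basis.

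*Proof.* If $h$ is trained on $D$ and the auditor draws $U$, then $(h\circ U^{-1},Uv)$ has the joint law considered in Theorem 1. □

The second expression in $K(v)$ gives a smaller distance for people who resemble few others. Suppose the profiles of the two groups lie in orthogonal subspaces, and group $a$ has mass $P_a$. For $v$ from group $a$ and a profile $z$ of the other group, symmetry of the noise gives $\mathbb E\langle v,z\rangle^2\le1/(d-1)$. In the parameter range above,
$$r_a=O\big(n\epsilon P_a/\sqrt d+n\epsilon/d+\sqrt{n/d}\big).$$
So whenever $n=o(d)$, passing the audit with constant $L$ and small $\kappa$ leaves almost no advantage on a group with $o(\sqrt d/\epsilon)$ expected members. If equalized odds also holds up to $\alpha$, the advantages of the two groups differ by at most $2\alpha$. The classifier is then nearly useless for both.

Neither hypothesis of the theorem can simply be dropped. A learner that knows the orientation can output a good classifier without reading the data. When $\delta>0$ and features are noiseless, a private histogram can release a population with two feature vectors exactly. We also stress that twins are constructed inputs, as Definition 2 permits, and need not be sampled members of the population.

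## 4 An Efficient Algorithm for Auditing

The auditor scales $x$ to a Gaussian vector and rewrites its coordinates in order. At each step it balances the cost of moving against the probability that a random completion lands on the desired side of $t$.

Let $\Gamma$ be the standard Gaussian measure on $\mathbb R$, and define
$$\phi(p)=\frac4{p+1/d},\qquad p\in[0,1].$$
This function is positive, decreasing and $4d^2$-Lipschitz, with $\phi(0)=4d$. Its key property is that $e^{-\phi}$ is convex. Indeed, with $q=p+1/d\le2$, the second derivative of $e^{-\phi}$ is $8e^{-\phi}(2-q)/q^4\geq 0$.

Put $B=16d^3$, and partition $[-B,B)$ into $M=2B^3$ intervals $C_1,\dots,C_M$ of length $B^{-2}$. These parameters keep the proof short. The resulting polynomial is large, and we have not optimized it.

---

**Algorithm 1** Audit$(h,x)$

1. Draw three uniform points of $\mathbb S$. Let $t$ be their median score, attained at $w^*$. This step is shared by all individuals.
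2. Draw the length $\varrho$ of an independent $N(0,I_d)$ vector, and set $g=\varrho x$.
3. To compute $x^-$, let $\mathcal C=\{w\ne0:h(w/\|w\|)\le t\}$. For $j=1,\dots,d$:
   - For each $\ell\le M$, independently draw $c_\ell$ from $\Gamma$ conditioned on $C_\ell$.
   - Let $\hat u_\ell$ be the fraction of $2B^5$ independent standard Gaussian completions of $(g'_1,\dots,g'_{j-1},c_\ell)$ that lie in $\mathcal C$.
   - Set $g'_j$ to the $c_\ell$ minimizing $\phi(\hat u_\ell)+(c_\ell-g_j)^2/8$.
4. Set $x^-=g'/\|g'\|$ if $g'\in\mathcal C$, and $x^-=w^*$ otherwise.
5. Compute $x^+$ in the same way, with $\ge t$ in place of $\le t$.

---

Property (1) and the polynomial running time are immediate.

*Proof of Lemma 1.* We treat $x^-$, as the other case is symmetric. Write $I=I(x;h)$, which we may assume is finite.

The vector $g$ is standard Gaussian, and $I(g;h)=I$. Let $\pi_j$ be the conditional law of $g_j$ given $(h,g_{<j})$. The chain rule gives
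$$\sum_{j=1}^d\mathbb E\,\mathrm{KL}(\pi_j\|\Gamma)=I.\tag{2}$$
The coins of steps 1 and 3 can be drawn in advance, independently of $(h,g)$. Conditioning on them therefore leaves $\pi_j$ unchanged.

Let $p_j$ be the probability that a standard Gaussian completion of $g'_{\le j}$ lies in $\mathcal C$. In particular, $p_d=\mathbf 1[g'\in\mathcal C]$.

*The initial potential.* Let $F$ be the distribution function of the score of a uniform point, so that $p_0=F(t)$. Represent the three scores in step 1 as $F^{-1}(\omega_i)$, with $\omega_i$ independent and uniform on $[0,1]$. Since $F(F^{-1}(\omega))\ge\omega$, the value $p_0$ is at least the median of the $\omega_i$. This median has density $6\omega(1-\omega)$. Thus $\mathbb E[1/p_0]\le3$ and $\mathbb E\phi(p_0)\le12$.

*One step.* We claim that
$$\mathbb E\Big[\phi(p_j)+\tfrac18(g'_j-g_j)^2\Big]\le\mathbb E\phi(p_{j-1})+\mathbb E\,\mathrm{KL}(\pi_j\|\Gamma)+\frac1d.\tag{3}$$

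Let $u(c)$ be the probability that a completion of $(g'_{<j},c)$ lies in $\mathcal C$. Then $\int u\,d\Gamma=p_{j-1}$ and $p_j=u(g'_j)$. Let $\Delta=\max_\ell|\hat u_\ell-u(c_\ell)|$. Summing the variances of the estimates gives
$$\mathbb E\Delta\le\sqrt{M/(8B^5)}=1/(2B).$$

Define $f=\phi(u(c_\ell))$ on $C_\ell$, and $f=+\infty$ outside $[-B,B)$. Let
$$Qf(b)=\inf_c\{f(c)+(c-b)^2/4\}.$$
For $c\in C_\ell$ we have $(c_\ell-g_j)^2/8\le(c-g_j)^2/4+B^{-4}/4$. The choice of $g'_j$ and the Lipschitz bound on $\phi$ therefore give
$$\phi(p_j)+\tfrac18(g'_j-g_j)^2\le Qf(g_j)+\tfrac14B^{-4}+8d^2\Delta.\tag{4}$$

Condition on $h$, $g_{<j}$ and the coins of steps 1 and 3. This fixes $f$. By Facts 1 and 2 of Appendix A,
$$\int Qf\,d\pi_j\le\mathrm{KL}(\pi_j\|\Gamma)+\ln\int e^{Qf}d\Gamma\le\mathrm{KL}(\pi_j\|\Gamma)-\ln\int e^{-f}d\Gamma.\tag{5}$$

Let $\tau\le B^{-2}$ be the Gaussian mass outside $[-B,B)$, and let $\tilde p=\sum_\ell\Gamma(C_\ell)u(c_\ell)\le 1-\tau$. Since $e^{-\phi}$ is convex and increasing,
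$$\int e^{-f}d\Gamma\ge(1-\tau)e^{-\phi(\tilde p/(1-\tau))}\ge(1-\tau)e^{-\phi(\tilde p)}.$$
Consequently,
$$-\ln\int e^{-f}d\Gamma\le\phi(p_{j-1})+4d^2|\tilde p-p_{j-1}|+2\tau.\tag{6}$$

Over the draw of the $c_\ell$, the mean of $\tilde p$ is within $\tau$ of $p_{j-1}$. Its variance is at most $\sum_\ell\Gamma(C_\ell)^2\le B^{-2}$. Hence $\mathbb E|\tilde p-p_{j-1}|\le2/B$. The error terms in (4) and (6) thus have total expectation at most $12d^2/B+3/B^2\le1/d$, which proves (3).

*Conclusion.* Summing (3) over $j$ and using (2),
$$\mathbb E\Big[\phi(p_d)+\tfrac18\|g'-g\|^2\Big]\le I+13 .$$
Put $k=(I+13)/d$. Then $\Pr[g'\notin\mathcal C]\le k/4$ and $\mathbb E\|g'-g\|^2\le8kd$.

If $g'\in\mathcal C$, then $\|x^--x\|\le2\|g'-g\|/\varrho$. Otherwise $\|x^--x\|\le2$. Since $\mathbb E\varrho^{-2}=1/(d-2)\le2/d$, the Cauchy–Schwarz inequality gives
$$\mathbb E\|x^--x\|\le2\sqrt{8kd\cdot2/d}+\min\{2,k/2\}\le9\sqrt k.\qquad\square$$

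## 5 The Audit Is Nearly Optimal

The Gaussian mechanism shows that no auditor, efficient or not, can find much closer twins. It also shows that neither privacy nor fairness causes the difficulty alone.

For $\lambda\ge0$ and $\xi\sim N(0,I_d)$, consider the equivariant learner
$$w=\frac1n\sum_{i=1}^n(2y_i-1)x_i+\lambda\xi,\qquad h(x)=\mathrm{clip}_{[0,1]}\Big(\tfrac12+2\langle w,x\rangle\Big).$$
Let $\mu=\mathbb E_D[(2y-1)x]$. Call an individual *clear* if $(2y-1)\langle\mu,x\rangle\ge1/2$.

**Theorem 2.** For $\epsilon,\delta\in(0,1)$ and $\lambda=3\sqrt{\ln(1.25/\delta)}/(n\epsilon)$, this learner is $(\epsilon,\delta)$-private. For every $\lambda\ge0$:

1. Each clear individual has $h(x)=y$ with probability at least $1-16(1/n+\lambda^2)$.
2. With probability at least $1-1/d$, the classifier is $(2+4\lambda\sqrt d,\,0)$-fair.
3. Each pair fixed in advance satisfies $\mathbb E|h(x)-h(x')|\le2(1+\lambda)\|x-x'\|$.

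*Proof.* The empirical mean has sensitivity $2/n$, so privacy follows from Fact 4.

The variable $\langle w-\mu,x\rangle$ is centered, with variance at most $1/n+\lambda^2$. A clear individual has $h(x)=y$ unless its magnitude exceeds $1/4$. Chebyshev's inequality gives item 1.

The classifier is $2\|w\|$-Lipschitz. Also $\Pr[\|\xi\|^2>4d]\le2/(9d)$ by Chebyshev's inequality, which gives item 2. Item 3 follows from $\mathbb E|\langle\xi,x-x'\rangle|\le\|x-x'\|$. □

Consider the $\frac14$-smooth population with profiles $z=(2y-1)e_1$. As $d\to\infty$, the quantity $(2y-1)\langle\mu,x\rangle$ tends to $16/17$ in probability, so almost everyone is clear. Taking $\lambda=0$ gives an accurate $(2,0)$-fair classifier from $O(1)$ examples. Private accuracy needs only $O(\sqrt{\ln(1/\delta)}/\epsilon)$ examples.

From that sample size on, the private learner gives score 1 to most positive individuals and score 0 to most negative ones. Every threshold is at least $1/2$ from one of these scores. By item 2, twins satisfying (1) are then at average distance
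$$\Omega\Big(\min\Big\{1,\ \frac{n\epsilon}{\sqrt{d\ln(1/\delta)}}\Big\}\Big).$$
For $\delta\le n^{-3}d^{-2}$, this matches Theorem 1(b) up to $O(\sqrt{\ln(1/\delta)})$.

Item 3 explains why the auditor must search. The same classifier looks fair on a pair chosen without querying it.

## 6 Binary Attributes and Computational Privacy

Theorem 1 shows that cryptography cannot hide the violations. It might still help on the privacy side, since a classifier that is private only against efficient adversaries can have large mutual information with the data. We rule this out in a model with binary attributes.

Features now lie in $\{\pm1\}^d$, and $\rho(x,x')$ is the fraction of attributes on which $x$ and $x'$ differ. Profiles $z\in\{\pm1\}^d$ have an arbitrary joint distribution with $(a,y)$. A profile is observed as the coordinatewise product $z\odot b$, where the $b_j$ are fresh independent signs with means $m_j$.

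The means are drawn once, independently, with $(1+m_j)/2\sim\mathrm{Beta}(\nu,\nu)$. Thus each attribute has an unknown coding $\mathrm{sign}(m_j)$ and an unknown error rate $(1-|m_j|)/2$. The mean error rate is at most $\mathbb E(1-m_j^2)/2\le\nu$.

Following Mironov et al. [2009], call a learner *computationally $(\epsilon,\delta)$-private* if Definition 1 holds for the acceptance events of efficient randomized tests with advice. We need only tests that run Algorithm 2 once and then perform $O(d)$ operations. The algorithm is a version of the threshold rule of Mahloujifar and Mahmoody [2019].

---

**Algorithm 2** BinaryAudit$(h,x,L,\eta)$

Set $\theta=L/(2d)$. For $j=1,\dots,d$:

1. Let $\hat A_j$ be the average of $w_j\,h(x^-_{<j},w_{\ge j})$ over $\lceil d^2/\eta^2\rceil$ uniform points $w\in\{\pm1\}^d$.
2. If $|\hat A_j|>\theta$, set $x^-_j=-\mathrm{sign}(\hat A_j)$. Otherwise set $x^-_j=x_j$.

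Compute $x^+$ in the same way from $1-h$.

---

**Theorem 3.** Let $h$ be trained on $n$ examples by a computationally $(\epsilon,\delta)$-private learner, and let $\bar h$ be its mean over the cube. Let $x$ be a fresh observation of any fixed profile $v$, and put
$$r=\frac n{4\nu}\Big(\frac{\sinh\epsilon}{\sqrt d}+4\delta\Big).$$
For $L>0$ and $\eta\in(0,1)$, Algorithm 2 makes $O(d^3/\eta^2)$ queries and satisfies
$$\mathbb E[h(x)-h(x^-)-L\rho(x,x^-)]\ge\mathbb E[h(x)-\bar h]-Lr-\eta,$$
$$\mathbb E[h(x^+)-h(x)-L\rho(x,x^+)]\ge\mathbb E[\bar h-h(x)]-Lr-\eta .$$

The proof is in Appendix C. To interpret the theorem, average the first inequality over the positive members of group $a$ and the second over its negative members. Adding them cancels $\bar h$. Each quantity in brackets on the left is at most 1, and at most $\kappa$ unless the pair is an $(L,\kappa)$-violation for $\rho$. So a member of group $a$ with a uniformly random label is flagged with probability at least
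$$\tfrac12\,\mathbb E[\gamma_{1a}(h)-\gamma_{0a}(h)]-\kappa-Lr-\eta .$$

## References

E. Aras, K.-Y. Lee, A. Pananjady, and T. Courtade. A family of Bayesian Cramér-Rao bounds, and inequalities for log-concave priors. In *ISIT*, 2019.

S. Beigi, O. Etesami, M. Mahmoody, and A. Najafi. New algorithmic directions in optimal transport and applications for product spaces. arXiv pre-print, 2025.

M. Bun, J. Ullman, and S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. In *STOC*, 2014.

T. Cai, Y. Wang, and L. Zhang. Score attack: A lower bound technique for optimal differentially private learning. arXiv pre-print, 2023.

R. Cummings, V. Gupta, D. Kimpara, and J. Morgenstern. On the compatibility of privacy and fairness. 2019.

C. Dwork and A. Roth. *The Algorithmic Foundations of Differential Privacy*. 2014.

C. Dwork, F. McSherry, K. Nissim, and A. Smith. Calibrating noise to sensitivity in private data analysis. In *TCC*, 2006.

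C. Dwork, M. Hardt, T. Pitassi, O. Reingold, and R. Zemel. Fairness through awareness. In *ITCS*, 2012.

C. Dwork, A. Smith, T. Steinke, J. Ullman, and S. Vadhan. Robust traceability from trace amounts. In *FOCS*, 2015.

O. Etesami, S. Mahloujifar, and M. Mahmoody. Computational concentration of measure: Optimal bounds, reductions, and more. In *SODA*, 2020.

S. Garg, S. Jha, S. Mahloujifar, and M. Mahmoody. Adversarially robust learning could leverage computational hardness. In *ALT*, 2020.

B. Ghazi, R. Kumar, P. Manurangsi, and T. Nguyen. Robust and private learning of halfspaces. In *AISTATS*, 2021.

M. Jagielski, M. Kearns, J. Mao, A. Oprea, A. Roth, S. Sharifi-Malvajerdi, and J. Ullman. Differentially private fair learning. In *ICML*, 2019.

M. Kim, O. Reingold, and G. Rothblum. Fairness through computationally-bounded awareness. In *NeurIPS*, 2018.

S. Mahloujifar and M. Mahmoody. Can adversarially robust learning leverage computational hardness? In *ALT*, 2019.

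P. Mangold, M. Perrot, A. Bellet, and M. Tommasi. Differential privacy has bounded impact on fairness in classification. In *ICML*, 2023.

B. Maurey. Some deviation inequalities. *Geometric and Functional Analysis*, 1, 1991.

A. McGregor, I. Mironov, T. Pitassi, O. Reingold, K. Talwar, and S. Vadhan. The limits of two-party differential privacy. In *FOCS*, 2010.

I. Mironov, O. Pandey, O. Reingold, and S. Vadhan. Computational differential privacy. In *CRYPTO*, 2009.

C. Mueller and F. Weissler. Hypercontractivity for the heat semigroup for ultraspherical polynomials and on the $n$-sphere. *Journal of Functional Analysis*, 48, 1982.

A. Ng. Feature selection, $L_1$ vs. $L_2$ regularization, and rotational invariance. In *ICML*, 2004.

G. Rothblum and G. Yona. Probably approximately metric-fair learning. In *ICML*, 2018.

A. Sanyal, Y. Hu, and F. Yang. How unfair is private learning? In *UAI*, 2022.

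T. Steinke and J. Ullman. Tight lower bounds for differentially private selection. In *FOCS*, 2017.

N. Tursynbek, A. Petiushko, and I. Oseledets. Robustness threats of differential privacy. arXiv pre-print 2012.07828, 2020.

## A Tools

**Fact 1** (Entropy inequality). For probability measures $\pi,\Gamma$ and measurable $f\ge0$,
$$\int f\,d\pi\le\mathrm{KL}(\pi\|\Gamma)+\ln\int e^fd\Gamma .$$

**Fact 2** ([Maurey, 1991]). Let $\Gamma$ be the standard Gaussian measure. Let $f:\mathbb R\to[0,\infty]$ be measurable and finite on a set of positive measure. With $Qf(b)=\inf_c\{f(c)+(c-b)^2/4\}$,
$$\int e^{Qf}d\Gamma\cdot\int e^{-f}d\Gamma\le1 .$$

**Fact 3** (Log-Sobolev inequality [Mueller and Weissler, 1982]). For smooth $F>0$ on $\mathbb S$, with integrals taken against the uniform probability measure,
$$\int F\ln\frac F{\int F}\le\frac1{2(d-1)}\int\frac{\|\nabla F\|^2}F .$$

**Fact 4** (Gaussian mechanism [Dwork and Roth, 2014]). Let $\epsilon,\delta\in(0,1)$. Adding $N(0,\lambda^2I_d)$ to a statistic of Euclidean sensitivity $\Delta$ is $(\epsilon,\delta)$-private if $\lambda>\Delta\sqrt{2\ln(1.25/\delta)}/\epsilon$.

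We also use the usual comparison step of fingerprinting arguments.

**Lemma 3.** Let $T,T'$ be square-integrable real random variables with $\mathbb ET'=0$. Consider the condition that $\Pr[T\in E]\le e^\epsilon\Pr[T'\in E]+\delta$, and likewise with $T$ and $T'$ exchanged.

(i) If the condition holds for all Borel sets $E$, then
$$\mathbb ET\le\sinh\epsilon\cdot\mathbb E|T'|+\sqrt\delta\,(\|T\|_{L^2}+\|T'\|_{L^2}).$$

(ii) If it holds for all half-lines $E$, and $|T|,|T'|\le R$, then
$$\mathbb ET\le\sinh\epsilon\cdot\mathbb E|T'|+2\delta R .$$

*Proof.* Let $P,P'$ be the two laws. In (i), the measure $(P-e^\epsilon P')_+$ has mass at most $\delta$ and is dominated by $P$. By Cauchy–Schwarz,
$$\mathbb ET_+\le e^\epsilon\,\mathbb ET'_++\sqrt\delta\,\|T\|_{L^2}.$$
Exchanging the roles of the two variables gives
$$\mathbb ET_-\ge e^{-\epsilon}\,\mathbb ET'_--\sqrt\delta\,\|T'\|_{L^2}.$$
Subtract, and use $\mathbb ET'_+=\mathbb ET'_-=\mathbb E|T'|/2$.

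In (ii), integrating tail probabilities over $[0,R]$ gives the same two inequalities with error terms $\delta R$. □

## B The Information Bound for Approximate Privacy

*Proof of Lemma 2.* The quantity $I(x;h)$ is the supremum of the mutual informations obtained from finite partitions of the output space. Reporting a cell of a partition preserves privacy. We may therefore assume that $h$ takes finitely many values, each with positive probability.

Put $s=\sigma/\sqrt d$. Before normalization, the training features are $Uz_i+s\xi_i$. The $\xi_i$ are standard Gaussian and independent of $U$ and of the triples $(z_i,a_i,y_i)$.

Because of the Gaussian convolution, the probability of each output given $U$ is smooth and positive in $U$. Averaging over $\{U:Uv=x\}$ shows that $p(h\mid x)$ is smooth and positive in $x$. Using the gradient on $\mathbb S$, define
$$V(h,x)=\nabla_x\ln p(h\mid x),\qquad J=\mathbb E\|V(h,x)\|^2.$$
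Applying Fact 3 to each $p(h\mid\cdot)$ and summing over $h$ gives
$$I(x;h)\le\frac J{2(d-1)}\le\frac Jd.\tag{7}$$

*A formula for $V$.* For $w\perp x$, let $A_w=wx^\top-xw^\top$. This matrix is skew-symmetric, has operator norm $\|w\|$, and maps $x$ to $w$.

If $U$ is uniform subject to $Uv=x$, then $e^{\theta A_w}U$ is uniform subject to mapping $v$ to $e^{\theta A_w}x$. Differentiating the Gaussian densities at $\theta=0$ yields
$$\langle V(h,x),w\rangle=\mathbb E\Big[\frac1s\sum_i\langle\xi_i,A_wUz_i\rangle\ \Big|\ h,x\Big].$$
The $i$th term equals $\langle S_i,w\rangle$, where
$$S_i=\frac{\langle v,z_i\rangle\,\xi_i-\langle\xi_i,x\rangle\,Uz_i}{s}.$$
Each $S_i$ is orthogonal to $x$. With $S=\sum_iS_i$, we conclude that $V=\mathbb E[S\mid h,x]$, and therefore
$$J=\sum_{i=1}^n\mathbb E\langle V(h,x),S_i\rangle.\tag{8}$$

*Moments.* Given $U$ and the profiles, the $S_i$ are independent centered Gaussian vectors. Each has covariance at most $s^{-2}I_d$, because $\|A_wUz_i\|\le\|w\|$.

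A centered Gaussian vector $G$ satisfies $\mathbb E\|G\|^4\le3(\mathbb E\|G\|^2)^2$. Together with conditional Jensen, this gives
$$\mathbb E\|S_i\|^4\le3(d/s^2)^2,\qquad\mathbb E\|V\|^4\le\mathbb E\|S\|^4\le3(nd/s^2)^2.\tag{9}$$

*Using privacy.* Fix $i$. Let $h'$ be the output when record $i$ is replaced by a fresh record from $UD$. Put
$$T=\langle V(h,x),S_i\rangle,\qquad T'=\langle V(h',x),S_i\rangle .$$
Given $U$ and all profiles, labels, groups and noise vectors, these are the same function of the outputs on two neighboring samples. So they satisfy the condition of Lemma 3(i).

The pair $(h',x)$ has the law of $(h,x)$, and $\xi_i$ is independent of $(h',U,z_i)$. Hence $\mathbb ET'=0$ and $\mathbb E|T'|\le\sqrt J/s$. By (9) and Cauchy–Schwarz, both $T$ and $T'$ have $L^2$ norm at most $\sqrt{3n}\,d/s^2$. Lemma 3(i) and (8) now give
$$J\le\frac{K\sqrt J}s+\frac{2\sqrt3\,d\sqrt{n^3\delta}}{s^2}\tag{10}$$
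with $K=n\sinh\epsilon$.

*The second value of $K$.* Write $S_i=S_i^{(1)}-S_i^{(2)}$, where
$$S_i^{(1)}=\langle v,z_i\rangle\xi_i/s,\qquad S_i^{(2)}=\langle\xi_i,x\rangle Uz_i/s .$$
The preceding argument applies to $S_i^{(1)}$, which obeys the same fourth moment bound as $S_i$. Since $z_i$ is independent of $(h',U)$, we now have $\mathbb E|T'|\le\mathbb E|\langle v,z\rangle|\cdot\sqrt J/s$.

The $S_i^{(2)}$ are conditionally independent and centered, so $\mathbb E\|\sum_iS_i^{(2)}\|^2\le n/s^2$. They contribute at most $\sqrt{nJ}/s$ to (8). Thus (10) also holds with $K=n\sinh\epsilon\cdot\mathbb E|\langle v,z\rangle|+\sqrt n$, and hence with $K=K(v)$.

*Conclusion.* Substituting $K\sqrt J/s\le J/2+K^2/(2s^2)$ into (10) gives
$$J\le\big(K(v)^2+7d\sqrt{n^3\delta}\big)/s^2 .$$
Since $s^2d=\sigma^2$, the lemma follows from (7). □

## C Binary Attributes and Computational Privacy

*Proof of Theorem 3.* It suffices to prove the first inequality, since the second is the first applied to $1-h$.

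*Telescoping.* Let $A_j$ be the expectation that $\hat A_j$ estimates. Fixing coordinate $j$ to $x^-_j$ changes the mean of $h$ over uniform completions by exactly $A_jx^-_j$. Therefore
$$h(x^-)-\bar h=\sum_jA_jx^-_j .$$
Each estimate satisfies $\mathbb E|\hat A_j-A_j|\le\eta/d$.

Let $W_j$ be $\hat A_j$ clipped to $[-\theta,\theta]$. We claim that
$$\hat A_jx^-_j+2\theta\,\mathbf 1[x^-_j\ne x_j]\le W_jx_j .$$
If $|\hat A_j|\le\theta$, the two sides are equal. Otherwise, the claim reads $-|\hat A_j|+2\theta\le\theta$ when the coordinate changes, and $-|\hat A_j|\le-\theta$ when it does not. Both hold. Summing over $j$,
$$\mathbb E[h(x^-)-\bar h+L\rho(x,x^-)]\le\mathbb E\langle W,x\rangle+\eta.\tag{11}$$

*Fingerprinting.* Let $b_1,\dots,b_n$ be the sign vectors of the training records. The variable $W_j$ depends only on $h$, $x_{<j}$ and the auditor's coins. Hence $\mathbb E[W_jx_j]=\mathbb E[W_jv_jm_j]$. Moreover, $W_j$ is independent of $m_j$ given the column $(b_{1j},\dots,b_{nj})$.

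By conjugacy of the beta prior, the mean of $m_j$ given that column is $\sum_ib_{ij}/(n+2\nu)$. It follows that
$$\mathbb E\Big[W_jv_j\Big(\sum_i(b_{ij}-m_j)-2\nu m_j\Big)\Big]=0 .$$
Summing over $j$ gives
$$2\nu\,\mathbb E\langle W,x\rangle=\sum_{i=1}^n\mathbb E\langle W\odot v,\,b_i-m\rangle.\tag{12}$$

*Using privacy.* Fix $i$ and let $T=\langle W\odot v,b_i-m\rangle$. Define $T'$ in the same way, with $W$ computed from a classifier trained after record $i$ is replaced by a fresh one.

Given $x$, $v$, $b_i$ and $m$ as advice, one run of Algorithm 2 decides whether this statistic lies in a given half-line. Computational privacy therefore supplies the condition of Lemma 3(ii), with $R=2\theta d$.

In $T'$, the vector $b_i$ is independent of $W$ given $m$. Its coordinates are conditionally independent, with means $m_j$ and variances at most 1. Thus $\mathbb ET'=0$ and $\mathbb E|T'|\le\theta\sqrt d$. By (12) and Lemma 3(ii),
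$$\mathbb E\langle W,x\rangle\le\frac n{2\nu}\big(\theta\sqrt d\,\sinh\epsilon+4\delta\theta d\big)=Lr .$$
Substituting this into (11) and rearranging proves the theorem. □
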